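\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptionA}{Assumption}
\newtheorem{assumptionB}{Assumption}
\renewcommand{\theassumptionA}{A\arabic{assumptionA}}
\renewcommand{\theassumptionB}{B\arabic{assumptionB}}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\Rl}{R_{\rm lag}}
\newcommand{\Rv}{R_{\rm vio}}
\newcommand{\Rc}{R_{\rm com}}

\title{A Short Proof of Regret Bounds for the Online Proximal Method of Multipliers with Non-convex Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online proximal method of multipliers (OPMM) of Zhang, Liu and Xiao handles non-convex losses together with non-convex long term constraints. Their main theorem bounds its regrets of Lagrangian residual, constraint violation and complementarity residual over $T$ rounds by $\cO(T^{-1/8})$, $\cO(T^{-1/8})$ and $\cO(T^{-1/4})$. A short, self-contained proof of this theorem is given. The multi-step drift analysis of the multipliers is replaced by one observation: the squared norm of the multiplier plus the squared distance of the decision from a Slater point cannot increase while the multiplier is large. With the same parameters and one assumption fewer, the proof gives $\cO(T^{-1/4})$ for all three regrets, and this order is exact for the Lagrangian residual. Another choice of parameters gives $\cO(T^{-1/2})$.
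\end{abstract}

\section{Introduction}\label{sec:intro}
In online optimization with long term constraints, the decisions need to be feasible only on average, which spares the learner a difficult projection in each round. This model was introduced in \cite{MJY2012} for convex losses and constraints. The bound on constraint violation was improved in \cite{YN2020}, and time-varying and stochastic constraints were treated in \cite{NY2017,YNW2017,LXZ2022}. For non-convex losses one usually measures stationarity instead of loss, as with the local regret of \cite{HSZ2017}. Zhang, Liu and Xiao \cite{ZLX} allowed both the losses and the constraints to be non-convex, and measured the average violation of the Karush--Kuhn--Tucker (KKT) conditions.

We work in their setting and keep their notation. The problem attached to round $t$ is
\[
\min_{x\in\cC}\ f_t(x)\quad\text{s.t.}\quad g(x):=(g_1(x),\ldots,g_p(x))^{\top}\le 0,
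\]
where $\cC\subset\bR^n$ is nonempty, convex and compact. Its diameter is $D_0$ and its normal cone at $x$ is $N_{\cC}(x)$. Given the decision $x^t$, the multiplier $\lambda^t$ and symmetric matrices $\Theta^t_0,\ldots,\Theta^t_p$, one forms the quadratic models
\begin{align*}
q^t_0(x)&:=f_t(x^t)+\langle\nabla f_t(x^t),x-x^t\rangle+\tfrac12\langle\Theta^t_0(x-x^t),x-x^t\rangle,\\
q^t_i(x)&:=g_i(x^t)+\langle\nabla g_i(x^t),x-x^t\rangle+\tfrac12\langle\Theta^t_i(x-x^t),x-x^t\rangle,\quad i=1,\ldots,p,
\end{align*}
and, with $[a]_+:=\max\{a,0\}$, their augmented Lagrangian
\[
\ell_t(x):=q^t_0(x)+\frac1{2\sigma}\Big(\sum_{i=1}^p[\lambda^t_i+\sigma q^t_i(x)]_+^2-\|\lambda^t\|^2\Big).
\]
The method of \cite{ZLX} is the following online form of Rockafellar's proximal method of multipliers \cite{R1976}.

\medskip
\noindent\textbf{Algorithm 1 (OPMM).} Fix $\sigma,\alpha>0$, $x^1\in\cC$ and $\lambda^1=0$. For $t=1,\ldots,T$, observe $f_t$, select $\Theta^t_0,\ldots,\Theta^t_p$, and set
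\begin{equation}\label{eq:alg}
x^{t+1}=\argmin_{x\in\cC}\Big\{\ell_t(x)+\frac\alpha2\|x-x^t\|^2\Big\},\qquad
\lambda^{t+1}_i=[\lambda^t_i+\sigma q^t_i(x^{t+1})]_+,\quad i=1,\ldots,p.
\end{equation}

For a choice of vectors $w^{t+1}\in N_{\cC}(x^{t+1})$, put
\[
\cH_t:=\nabla f_{t+1}(x^{t+1})+\sum_{i=1}^p\lambda^{t+1}_i\nabla g_i(x^{t+1})+w^{t+1}.
\]
The regrets of Lagrangian residual, constraint violation and complementarity residual are
\begin{gather*}
\Rl:=\Big\|\frac1T\sum_{t=1}^T\cH_t\Big\|,\qquad
\Rv:=\max_{1\le i\le p}\frac1T\sum_{t=1}^Tg_i(x^t),\\
\Rc:=\frac1T\sum_{t=1}^T\big\|\lambda^{t+1}-[\lambda^{t+1}+\sigma g(x^{t+1})]_+\big\|.
\end{gather*}
For $\sigma=T^{-1/4}$ and $\alpha=T^{1/4}$, they are shown in \cite[Theorem 9]{ZLX} to be at most $\cO(T^{-1/8})$, $\cO(T^{-1/8})$ and $\cO(T^{-1/4})$. The proof there goes through five lemmas and three propositions, and tunes three auxiliary parameters.

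The difficulty is to bound $\|\lambda^t\|$ independently of $T$. Comparing $x^{t+1}$ with a Slater point $\widehat x$ gives an estimate for $\|\lambda^{t+1}\|^2-\|\lambda^t\|^2$ that contains the term $\|x^t-\widehat x\|^2-\|x^{t+1}-\widehat x\|^2$. Bounding this term by $D_0^2$ yields only $\|\lambda^t\|=\cO(\alpha)$. In \cite{ZLX} the estimate is therefore summed over a window of $T^{1/4}$ rounds, the movement of $\lambda^t$ inside the window is controlled, and an exponential drift lemma adapted from \cite{YNW2017} is applied. The same route is taken for related methods in \cite{LXZ2022} and, recently, in \cite{ZLXZ2026}. The deterministic argument of \cite[Theorem 2]{NY2017} for convex problems needs no exponentials, but it still needs the window and the control inside it. Here the troublesome term is made part of the quantity to be bounded. We follow
\[
V_t:=\|\lambda^t\|^2+\|x^t-\widehat x\|^2,
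\]
for which a single step suffices. No window, drift lemma or estimate of $\lambda^{t+1}-\lambda^t$ in norm is required, and there is nothing to tune.

The ingredients have precedents. Inequality \eqref{eq:drift} below is, up to constants, a rearrangement of \cite[(11)--(12)]{ZLX}; see also \cite[Lemma 5]{NY2017}. Measuring primal and dual distance jointly is classical \cite{R1976}. One-step inductions with a threshold were applied to the multipliers alone in \cite{NO2009,YN2020}. Lemma \ref{lem:step} follows the proof of \cite[Theorem 3]{NY2017}, and a similar bound is \cite[Lemma 2.2]{ZLXZ2026}. The two telescoping sums in Section \ref{sec:regret} come from \cite{ZLX}. Our contribution is to run the induction on $V_t$ and to draw the following conclusions.
\begin{itemize}
\item For $\sigma=T^{-1/4}$ and $\alpha=T^{1/4}$, all three regrets are at most $\cO(T^{-1/4})$. The bounds imply \cite[Theorem 9]{ZLX} with its constants, and they do not require $\Theta^t_0$ to be positive semidefinite.
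\item For $\sigma=T^{-1/2}$ and $\alpha=T^{1/2}$, all three regrets are at most $\cO(T^{-1/2})$. For constraint violation this is the rate obtained for convex problems in \cite{NY2017,LXZ2022}.
\end{itemize}

Section \ref{sec:prop} lists the assumptions and bounds the multipliers and the steps. Section \ref{sec:regret} derives the regret bounds, and Section \ref{sec:conclusion} concludes.

\section{Two Auxiliary Properties of OPMM}\label{sec:prop}
The assumptions are those of \cite{ZLX}, with the same labels. Group A concerns the problem and group B the models. They are required in every round and for every $i=1,\ldots,p$, with positive constants that depend on neither $t$ nor $T$.

\begin{assumptionA}\label{A1}
On $\cC$, the function $f_t$ is $\kappa_f$-Lipschitz, $g_i$ is $\kappa_g$-Lipschitz, and $\|g\|\le\nu_g$.
\end{assumptionA}
\begin{assumptionA}\label{A2}
On $\cC$, the gradients $\nabla f_t$ and $\nabla g_i$ exist and are Lipschitz with constants $L_f$ and $L_g$.
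\end{assumptionA}
\begin{assumptionA}\label{A3}
Some point $\widehat x\in\cC$ satisfies $g_i(\widehat x)\le-\varepsilon_0$ for all $i$.
\end{assumptionA}
\begin{assumptionB}\label{B1}
$\Theta^t_0$ is positive semidefinite.
\end{assumptionB}
\begin{assumptionB}\label{B2}
$q^t_i\le g_i$ on $\cC$.
\end{assumptionB}
\begin{assumptionB}\label{B3}
The matrices $\Theta^t_0,\ldots,\Theta^t_p$ have norm at most $\kappa_q$.
\end{assumptionB}
\begin{assumptionB}\label{B4}
$\ell_t$ is convex on $\cC$.
\end{assumptionB}

Assumption \ref{B1} is listed only for comparison and will not be used. In this section we suppose that the other six hold and that
\[
\alpha\ge1,\qquad \sigma=1/\alpha .
\]

We may take $\cC$ to have nonempty interior. Otherwise we work in its affine hull, replacing each gradient $v$ by $Pv$ and $\Theta^t_i$ by $P\Theta^t_iP$, where $P$ is the orthogonal projector onto the subspace parallel to that hull. This preserves the iterates and the assumptions. The discarded part of $\cH_t$ lies in $\ker P$ and can be cancelled by adjusting $w^{t+1}$, because $N_{\cC}(x)+\ker P=N_{\cC}(x)$.

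By \ref{A1} and continuity we then have $\|\nabla f_t\|\le\kappa_f$ and $\|\nabla g_i\|\le\kappa_g$ on $\cC$. With \ref{B3} this gives
\begin{equation}\label{eq:G}
\|\nabla q^t_i(x)\|\le G:=\max\{\kappa_f,\kappa_g\}+\kappa_qD_0\qquad(x\in\cC,\ i=0,\ldots,p),
\end{equation}
so every model is $G$-Lipschitz on $\cC$.

Write $d^t:=x^{t+1}-x^t$. Since $[a]_+^2$ has derivative $2[a]_+$, the multiplier update shows that
\begin{equation}\label{eq:grad}
\nabla\ell_t(x^{t+1})=\nabla q^t_0(x^{t+1})+\sum_{i=1}^p\lambda^{t+1}_i\nabla q^t_i(x^{t+1}).
\end{equation}
The first-order condition for the minimization in \eqref{eq:alg} is
\begin{equation}\label{eq:w}
w^{t+1}:=-\nabla\ell_t(x^{t+1})-\alpha d^t\in N_{\cC}(x^{t+1}),
\end{equation}
that is,
\begin{equation}\label{eq:vi}
\langle\nabla\ell_t(x^{t+1}),x^{t+1}-z\rangle\le\alpha\langle d^t,z-x^{t+1}\rangle\qquad(z\in\cC).
\end{equation}
The choice $z=\widehat x$ will bound the multipliers, and the choice $z=x^t$ will bound the steps.

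\begin{lemma}\label{lem:mult}
Let $\theta:=GD_0/\varepsilon_0+p\varepsilon_0/2$ and $\Lambda:=\theta+\varepsilon_0+D_0$. Then $\|\lambda^t\|\le\Lambda$ for $t=1,\ldots,T+1$.
\end{lemma}
\begin{proof}
By \ref{B4} and \eqref{eq:vi} with $z=\widehat x$,
\begin{equation}\label{eq:three}
\ell_t(x^{t+1})-\ell_t(\widehat x)\le\alpha\langle d^t,\widehat x-x^{t+1}\rangle
=\frac\alpha2\big(\|x^t-\widehat x\|^2-\|x^{t+1}-\widehat x\|^2-\|d^t\|^2\big).
\end{equation}
The multiplier update and $1/\sigma=\alpha$ give
\[
\ell_t(x^{t+1})=q^t_0(x^{t+1})+\frac\alpha2\big(\|\lambda^{t+1}\|^2-\|\lambda^t\|^2\big).
\]
By \ref{B2} and \ref{A3}, $[\lambda^t_i+\sigma q^t_i(\widehat x)]_+^2\le(\lambda^t_i-\sigma\varepsilon_0)^2$. Since $\sum_i\lambda^t_i\ge\|\lambda^t\|$ and $\sigma\le1$, it follows that
\[
\ell_t(\widehat x)\le q^t_0(\widehat x)-\varepsilon_0\|\lambda^t\|+p\varepsilon_0^2/2.
\]
Insert these two relations into \eqref{eq:three} and use $q^t_0(\widehat x)-q^t_0(x^{t+1})\le GD_0$. In terms of $V_t=\|\lambda^t\|^2+\|x^t-\widehat x\|^2$, the result is
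\begin{equation}\label{eq:drift}
V_{t+1}\le V_t+2\sigma\varepsilon_0\big(\theta-\|\lambda^t\|\big).
\end{equation}
If $\|\lambda^t\|\ge\theta$, then $V_{t+1}\le V_t$. If $\|\lambda^t\|<\theta$, then $V_{t+1}\le\theta^2+D_0^2+2\varepsilon_0\theta\le\Lambda^2$. As $V_1\le D_0^2\le\Lambda^2$, induction gives $\|\lambda^t\|^2\le V_t\le\Lambda^2$ for all $t$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $M:=1+\sqrt p\,\Lambda$. Then $1+\sum_i\lambda^{t+1}_i\le M$ and $\|d^t\|\le GM/\alpha$ for $t=1,\ldots,T$.
\end{lemma}
\begin{proof}
The first bound follows from Lemma \ref{lem:mult} by the Cauchy--Schwarz inequality. For the second, \eqref{eq:vi} with $z=x^t$, followed by \eqref{eq:grad} and \eqref{eq:G}, gives
\[
\alpha\|d^t\|^2\le-\langle\nabla\ell_t(x^{t+1}),d^t\rangle\le GM\|d^t\|.\qedhere
\]
\end{proof}

\section{Regret Bounds of OPMM}\label{sec:regret}
The sums in $\Rl$ and $\Rv$ telescope up to errors of order $\|d^t\|$, and Lemma \ref{lem:step} controls these errors. The constants $G$, $\Lambda$ and $M$ do not depend on $T$ or $\alpha$.

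\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{A1}--\ref{A3} and \ref{B2}--\ref{B4} hold, and run OPMM with $\alpha\ge1$ and $\sigma=1/\alpha$. Then the following bounds are valid for every $T\ge1$.
\begin{itemize}
\item[(i)] With $w^{t+1}$ given by \eqref{eq:w},
\[
\Rl\le\frac{(L_g+\kappa_q)GM^2}{\alpha}+\frac{2\kappa_f+\alpha D_0}{T}.
\]
\item[(ii)] $\displaystyle \Rv\le\frac{G^2M}{\alpha}+\frac{\alpha\Lambda}{T}$.
\item[(iii)] $\displaystyle \Rc\le\frac{\nu_g}{\alpha}$.
\end{itemize}
In particular, all three regrets are at most $\cO(T^{-1/4})$ if $\alpha=T^{1/4}$, and at most $\cO(T^{-1/2})$ if $\alpha=T^{1/2}$.
\end{theorem}
\begin{proof}
(i) Substituting \eqref{eq:w} and \eqref{eq:grad} into the definition of $\cH_t$ gives
\[
\cH_t=\nabla f_{t+1}(x^{t+1})-\nabla f_t(x^t)-\alpha d^t-e^t,
\]
where
\[
e^t:=\Theta^t_0d^t+\sum_{i=1}^p\lambda^{t+1}_i\big(\nabla g_i(x^t)-\nabla g_i(x^{t+1})+\Theta^t_id^t\big).
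\]
By \ref{A2}, \ref{B3} and Lemma \ref{lem:step}, $\|e^t\|\le(L_g+\kappa_q)M\|d^t\|\le(L_g+\kappa_q)GM^2/\alpha$. Summed over $t$, the remaining terms equal $\nabla f_{T+1}(x^{T+1})-\nabla f_1(x^1)-\alpha(x^{T+1}-x^1)$, whose norm is at most $2\kappa_f+\alpha D_0$. Dividing by $T$ proves (i).

(ii) By \eqref{eq:G}, the multiplier update and Lemma \ref{lem:step},
\[
g_i(x^t)=q^t_i(x^t)\le q^t_i(x^{t+1})+G\|d^t\|\le\alpha(\lambda^{t+1}_i-\lambda^t_i)+G^2M/\alpha .
\]
Average over $t$, and use $\lambda^1_i=0$ and $\lambda^{T+1}_i\le\Lambda$.

(iii) For all $\lambda\ge0$ and $x\in\cC$, the nonexpansiveness of $[\cdot]_+$ and \ref{A1} give
\[
\|\lambda-[\lambda+\sigma g(x)]_+\|=\|[\lambda]_+-[\lambda+\sigma g(x)]_+\|\le\sigma\|g(x)\|\le\nu_g/\alpha.\qedhere
\]
\end{proof}

As its proof shows, item (iii) is due to the factor $\sigma$ in the residual used in \cite{ZLX}, and not to the way the iterates are chosen.

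We now recover the original theorem in its exact form. Its constants are
\begin{gather*}
\beta_0:=\nu_g+\sqrt p\,\big(\kappa_gD_0+\tfrac12\kappa_qD_0^2\big),\\
K:=\frac{2\kappa_fD_0+(\kappa_q+1)D_0^2}{\varepsilon_0}+2\beta_0+\frac{\varepsilon_0}2+\frac{8\beta_0^2}{\varepsilon_0}\log\frac{32\beta_0^2}{\varepsilon_0^2},\\
\varrho_0:=\tfrac12\kappa_q^2+2(1+p)\nu_gK+\tfrac12(L_g+\kappa_q)^2K^2,
\end{gather*}
where $K$ is the sum written $\kappa_0+\kappa_1+\kappa_3$ in \cite{ZLX}.

\begin{corollary}[{\cite[Theorem 9]{ZLX}}]\label{cor:zlx}
Suppose that Assumptions \ref{A1}--\ref{A3} and \ref{B1}--\ref{B4} hold, and let $\sigma=T^{-1/4}$ and $\alpha=T^{1/4}$. Then, for suitable $w^{t+1}\in N_{\cC}(x^{t+1})$,
\begin{align*}
\Rl&\le\varrho_0T^{-1/8}+o(T^{-1/8}),\\
\Rv&\le(\nu_gK+\kappa_g^2)T^{-1/8}+o(T^{-1/8}),\\
\Rc&\le\beta_0T^{-1/4}+o(T^{-1/4}).
\end{align*}
\end{corollary}
\begin{proof}
The leading constants are positive, since $\beta_0\ge\nu_g\ge\|g(\widehat x)\|\ge\varepsilon_0$. The bounds in Theorem \ref{th:main}(i) and (ii) are $\cO(T^{-1/4})$, so they fit into the terms $o(T^{-1/8})$. The bound in (iii) is $\nu_gT^{-1/4}\le\beta_0T^{-1/4}$.
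\end{proof}

We close the section by showing that the order $1/\alpha$ in Theorem \ref{th:main}(i) is attained. Take $n=p=1$, $\cC=[-2,2]$, $x^1=0$, $g_1\equiv-1$ and $\Theta^t_1=0$, so that $\lambda^t=0$ for all $t$. Let $f_t(x)=-x$ and $\Theta^t_0=0$ for odd $t$, and let $f_t(x)=x+x^2/2$ and $\Theta^t_0=1$ for even $t$. All seven assumptions hold, and $\ell_t=f_t$. By \eqref{eq:alg}, $x^t=0$ for odd $t$ and $x^t=1/\alpha$ for even $t$. These points are interior to $\cC$, which forces $w^{t+1}=0$. Thus $\cH_t$ alternates between $1+1/\alpha$ and $-1$, and $\Rl=1/(2\alpha)$ for even $T$. For the parameters of Corollary \ref{cor:zlx}, the worst-case order of $\Rl$ is therefore exactly $T^{-1/4}$.

\section{Conclusion}\label{sec:conclusion}
The KKT regret bounds of OPMM follow from the optimality condition of its subproblem. Tested at the Slater point, this condition bounds the multipliers through $V_t$. Tested at the previous decision, it bounds the steps, and two telescoping sums finish the proof. The argument gives the theorem of \cite{ZLX} and improves its rate $T^{-1/8}$ to $T^{-1/4}$, or to $T^{-1/2}$ after a change of parameters.

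The induction in Lemma \ref{lem:mult} needs \eqref{eq:drift} in every round. It does not apply as it stands when the Slater condition holds only in expectation, which is the setting for which the drift lemma of \cite{YNW2017} was designed.

\end{document}
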